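# The Price of Hedging Barzilai-Borwein Step Sizes in Stochastic Recursive and Semi-stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random hedge Barzilai-Borwein rule (RHBB) takes $\alpha>1$ times a long step computed on a batch of size $b_1$, and subtracts $\alpha-1$ times a short step computed on an independent batch of size $b_2$. It was proposed for MB-SARAH and mS2GD, with complexity bounds that improve as $\alpha$ grows. We show that the worst case moves in the opposite direction. We study mean-square convergence on sums of $n$ smooth, strongly convex functions with condition number $\kappa$, under constant damping and a first step of at most $1/L$ in each epoch.

We first find the exact threshold $\kappa_*$ below which small damping and long epochs guarantee convergence. It is finite precisely when $b_2<b_1$, and it comes from a sharp Kantorovich inequality for two batch sizes. We then prove lower bounds for both algorithms under every tuning. For MB-SARAH on quadratics, with fixed batch sizes, $b_1\le n/2$ and $\kappa\ge10$, they are tight. The optimally tuned cost of halving the error is $\Theta(n+\kappa\min\{n,\alpha\})$ if $b_1<b_2$ and $\Theta(n+\kappa\min\{n,\alpha^2\})$ if $b_1=b_2$. If $b_1>b_2$, then for fixed $\alpha$ and large $\kappa$ it is $\Theta(n\kappa)$, the cost of gradient descent.

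**Keywords:** Variance reduction · random hedge Barzilai-Borwein method · lower bounds · negative step sizes · Kantorovich inequality

## 1 Introduction

Consider the finite-sum problem
$$\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad n\ge2,$$
with $L$-smooth, $\mu$-strongly convex components and $\kappa=L/\mu$. With a tuned constant step size, SVRG [2], mS2GD [3] and SARAH [4] reach relative accuracy $\varepsilon$ with $O((n+\kappa)\log(1/\varepsilon))$ component gradients.

Many papers replace this constant by a Barzilai-Borwein (BB) step size [5]. Tan et al. [6] compute one BB step per epoch, and Li et al. [7] obtain $O((n+\kappa^2)\log(1/\varepsilon))$ for methods of that type. Yang et al. [8, 9] compute a random BB step on a fresh batch at every inner iteration. Jin et al. [10] recently proposed a stabilization of such sampled ratios. For deterministic quadratics, Dai et al. [11] analyze convex combinations of the long and short steps, and Yang and Yuan [12] determine the sharp asymptotic rate of the BB method.

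Wang, Yang and Peng [1] go beyond convex combinations. Their RHBB rule gives the long step a weight $\alpha>1$ and the short step the negative weight $1-\alpha$, and evaluates the two on different batches. Their Corollaries 2 and 3 divide the inner-loop cost by $\alpha$, and their experiments report little sensitivity to taking $b_2$ below $b_1$.

This raises the question of how much hedging can gain. Oracle lower bounds [13, 14] do not involve $\alpha$ or the batch sizes, and we know of no lower bound specific to this rule. We answer the question in the worst case, under the assumptions of Section 2. Our contributions are the following.

1) We determine the largest possible ratio between the expected reciprocals of two subsample means (Theorem 1). Kantorovich's inequality is the case of sample sizes $1$ and $n$.

2) We deduce the exact threshold $\kappa_*$ for a constant weight (Theorem 2). For $\kappa<\kappa_*$, both algorithms converge linearly on every problem, given small damping and long epochs. For $\kappa\ge\kappa_*$, there is a quadratic on which long epochs diverge for every damping. This contradicts Theorems 2 and 3 of [1].

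3) We prove lower bounds for both algorithms that cover every damping, epoch length, gradient batch size and deterministic schedule of weights (Theorem 3). For $b_1\le n/2$ and $\kappa\ge10$, the factor $1/\alpha$ of [1] must be replaced by at least $\alpha$, and by at least $\alpha^2$ if $b_2\le b_1$, until the cost of gradient descent is reached.

4) We match these bounds for MB-SARAH on quadratics with fixed batch sizes (Theorem 4 and Corollary 1). The upper bound allows the step sizes to be negative.

## 2 Common Assumptions and Inequalities

**Assumption 1 (Components).** Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2 (Sampling).** All batches are independent, uniformly random subsets of $\{1,\dots,n\}$ of the prescribed sizes.

**Assumption 3 (Parameters).** The damping $\theta>0$ and the epoch length $m\ge1$ are constant. The hedge weights $\alpha_k^s$ and the first steps $\eta_0^s$ are deterministic, with
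$$1\le\tilde\alpha\le\alpha_k^s\le\hat\alpha,\qquad 0<\eta_0^s\le1/L .$$

These assumptions hold throughout. In the notation of [1], $\theta$ is $\gamma/\max\{b_1,b_2\}$ or $\gamma_2/\max\{b_1,b_2\}$, and $\alpha_k^s=\alpha^{h(\sigma_1s+\sigma_2k)}$. Thus every bounded adaptor $h$ is covered. The bound on $\eta_0^s$ keeps the first steps from acting as an accelerated method of their own.

For a batch $S$ write $P_S=\frac1{|S|}\sum_{i\in S}f_i$. For $a\in[\mu,L]^n$ write $a_S=\frac1{|S|}\sum_{i\in S}a_i$ and $\bar a=\frac1n\sum_ia_i$, and define
$$U_j(a)=\mathbb E[1/a_S],\qquad |S|=j .$$
A uniform $j$-subset of a uniform $(j+1)$-subset is uniform. Jensen's inequality therefore gives
$$1/\mu\ge U_1\ge U_2\ge\dots\ge U_n=1/\bar a\ge1/L. \tag{1}$$
We also use
$$(1-y)^2\ge e^{-4y}\qquad\text{for }0\le y\le3/4. \tag{2}$$

## 3 Motivation

### 3.1 The Sign of the Hedge Step

Let $p_k=w_k-w_{k-1}$ and $y_S=\nabla P_S(w_k)-\nabla P_S(w_k-p_k)$. For batches $S_1,S_2$ of sizes $b_1,b_2$, the RHBB step size is
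$$\eta_k=\theta\xi_k,\qquad \xi_k=\alpha_kX-(\alpha_k-1)Y,\qquad X=\frac{\|p_k\|^2}{p_k^Ty_{S_1}},\quad Y=\frac{p_k^Ty_{S_2}}{\|y_{S_2}\|^2}. \tag{3}$$
The secant curvatures $a_i=p_k^Ty_{\{i\}}/\|p_k\|^2$ lie in $[\mu,L]$. By Cauchy–Schwarz,
$$X=1/a_{S_1},\qquad 0<Y\le 1/a_{S_2}.$$
Hence, conditionally on the past,
$$|\xi_k|\le\hat\alpha/\mu,\qquad \mathbb E\xi_k\ge\alpha_kU_{b_1}(a)-(\alpha_k-1)U_{b_2}(a). \tag{4}$$
The second inequality is an equality in dimension one.

On a common batch the long step dominates the short one, so $\xi_k>0$. On independent batches $\xi_k$ can be negative. If $b_2<b_1$, then (1) shows that even its mean may be negative. Deciding when this happens requires the largest value of $U_{b_2}/U_{b_1}$.

### 3.2 A Kantorovich Inequality for Two Batch Sizes

Define
$$K(\kappa)=\max_{a\in[\mu,L]^n}\frac{U_{b_2}(a)}{U_{b_1}(a)} .$$
If $b_1\le b_2$, then $K=1$ by (1). In the other case the maximum is attained by two-valued data.

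**Theorem 1.** *Let $1\le b_2<b_1\le n$. Then*
$$K(\kappa)=\max_{0<r<n}\frac{G_{b_2}(r)}{G_{b_1}(r)},\qquad G_j(r)=\sum_{t=0}^j\frac{\binom rt\binom{n-r}{j-t}}{\binom nj}\cdot\frac{j}{j+(\kappa-1)t}.$$
*The maximum is attained by a vector with $r$ entries $L$ and $n-r$ entries $\mu$.*

*Proof.* See Appendix A.

Means taken over all $j$-subsets are classical [15]. For $(b_1,b_2)=(n,1)$, Theorem 1 gives Kantorovich's inequality [16], $U_1/U_n\le(\kappa+1)^2/(4\kappa)$, with equality for even $n$.

The function $K$ is continuous and nondecreasing, and $K(1)=1$. Define
$$\kappa_*(\alpha)=\min\{\kappa:\ (\alpha-1)K(\kappa)\ge\alpha\},\qquad\min\emptyset=\infty .$$
So $\kappa_*=\infty$ if $b_1\le b_2$ or $\alpha=1$. In all other cases the next lemma bounds $\kappa_*$ uniformly in $n$.

**Lemma 1.** *Let $b_2<b_1$, $\alpha>1$ and $R=\alpha/(\alpha-1)$. Put*
$$\pi_0=\frac{b_1-b_2}{b_1}(2R)^{-b_2/(b_1-b_2)},\qquad\kappa_0=\frac{2Rb_1}{\pi_0}.$$
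*For every $\kappa'\ge\kappa_0$ there is $a\in\{\mu,\kappa'\mu\}^n$ with*
$$\mu(U_{b_2}-RU_{b_1})\ge\frac{\pi_0}2\Big(1-\frac{\kappa_0}{\kappa'}\Big).$$
*Moreover,*
$$\frac{\sqrt\alpha+1}{\sqrt\alpha-1}\le\kappa_*(\alpha)\le\kappa_0 .$$

*Proof.* See Appendix B.

## 4 Algorithms

We recall the two algorithms of [1]. Epoch $s$ runs as follows, with the superscript $s$ omitted.

1. Set $w_0=\widetilde w_{s-1}$, $v_0=\nabla P(w_0)$ and $w_1=w_0-\eta_0v_0$.
2. For $k=1,\dots,m-1$, draw batches $S,S_1,S_2$ of sizes $b,b_1,b_2$ and form
$$v_k=\begin{cases}\nabla P_S(w_k)-\nabla P_S(w_{k-1})+v_{k-1}&\text{(MB-SARAH-RHBB)},\\ \nabla P_S(w_k)-\nabla P_S(w_0)+v_0&\text{(mS2GD-RHBB)}.\end{cases}$$
   Then set $w_{k+1}=w_k-\eta_kv_k$, with $\eta_k$ from (3).
3. Set $\widetilde w_s=w_m$.

**Remark 1.** Rule (3) is undefined if $w_k=w_{k-1}$. In that case we take $p_k$ to be the latest nonzero $v_j$ with $j<k$. If $v_0=0$, the algorithm stays at the minimizer.

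We charge one unit for a component gradient or a difference of two such gradients. The work and the relative error after $s$ epochs are
$$W=s\big(n+(m-1)(b+b_1+b_2)\big),\qquad \mathcal E_s=\frac{\mathbb E\|\nabla P(\widetilde w_s)\|^2}{\|\nabla P(\widetilde w_0)\|^2}.$$

## 5 Convergence Analysis

All negative results use the problems
$$f_i(w)=\tfrac12\big(\mu w_{(1)}^2+a_iw_{(2)}^2+Lw_{(3)}^2\big),\qquad w\in\mathbb R^3,\quad a\in[\mu,L]^n, \tag{5}$$
started at $u_1=(1,0,0)$ or $u_2=(0,1,0)$. The third coordinate makes $\mu$ and $L$ the exact constants of $P$ and of every $f_i$. Any importance distribution determined by these constants is therefore uniform, and with such a distribution the variant RHBB+ of [1] reduces to RHBB.

**Lemma 2.** *For problem (5), put*
$$\xi(\alpha)=\frac{\alpha}{a_{S_1}}-\frac{\alpha-1}{a_{S_2}},\qquad\phi=\min_{\tilde\alpha\le\alpha\le\hat\alpha}\mathbb E\big(1-\theta\bar a\,\xi(\alpha)\big)^2 .$$
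*For either algorithm and every $b$, we have $\mathcal E_s\ge\rho_1^s$ from $u_1$ and $\mathcal E_s\ge\rho_2^s$ from $u_2$, where*
$$\rho_1=(1-1/\kappa)^2(1-\theta)^{2(m-1)},\qquad\rho_2=(1-\bar a/L)^2\phi^{m-1}.$$

*Proof.* See Appendix C.

### 5.1 The Convergence Threshold

**Theorem 2.**

*(i) Suppose $\kappa<\kappa_*(\hat\alpha)$, so that $\Delta=\hat\alpha-(\hat\alpha-1)K(\kappa)>0$. Let*
$$\theta\le\frac{\Delta}{8\hat\alpha^2\kappa^3},\qquad m\ge1+\frac{\kappa}{\theta\Delta}\log(100\kappa).$$
*Then, for every problem and every $b$, MB-SARAH-RHBB satisfies $\mathcal E_s\le2^{-s}$, and mS2GD-RHBB satisfies*
$$\mathbb E\|\widetilde w_s-w_*\|^2\le2^{-s}\|\widetilde w_0-w_*\|^2,$$
*where $w_*$ is the minimizer.*

*(ii) Suppose $\kappa\ge\kappa_*(\tilde\alpha)$. Then there is a problem (5) with $\bar a<L$ for which $\phi>1$ for every $\theta>0$. Consequently, for every $\theta$ and all sufficiently large $m$, both algorithms started at $u_2$ have $\mathcal E_s\to\infty$ geometrically, whatever the value of $b$.*

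*Proof.* See Appendix D.

For a constant weight the two parts cover every $\kappa$, including the boundary. The same threshold governs weights that decrease to a limit $\alpha$ as $s\to\infty$, uniformly in $k$, as those of the adaptor tested in [1] do. Indeed, if $\kappa<\kappa_*(\alpha)$, part (i) applies from some epoch on. We have not optimized the rate in (i).

When the mean step is strictly negative, divergence also occurs on almost every sample path.

**Proposition 1.** *Let the weight $\alpha$ and the first step $\eta_0$ be constant. Suppose that $\mathbb E\xi(\alpha)=-c<0$ for a problem (5), and put $T=(m-1)\theta$. If*
$$0<T<\frac{c\mu}{32\kappa^2\alpha^2},\qquad\eta_0\le\frac{cT}4,$$
*then for every $b$ both algorithms started at $u_2$ satisfy $\|\widetilde w_s\|\to\infty$ almost surely.*

*Proof.* See Appendix E.

### 5.2 Lower Complexity Bounds

The cost of hedging is measured by
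$$\Lambda(\alpha)=\frac{\alpha^2}{1+(\alpha-1)\delta},\qquad\delta=\max\Big\{0,\,1-\frac{b_1}{b_2}\Big\}.$$
The function $\Lambda$ is increasing, and $\Lambda(\alpha)\ge\alpha$. It equals $\alpha^2$ if $b_2\le b_1$, and it is at most $b_2\alpha$ if $b_1<b_2$. The numerator reflects the variance of the step and the denominator its mean.

**Lemma 3.** *Let $\mu=1$, $\kappa\ge10$ and $b_1\le n/2$. There is $a\in\{1,\kappa\}^n$ with $\bar a\le3\kappa/4$ such that, for every $b_2$ and $\alpha\ge1$,*
$$\mathbb E\xi(\alpha)\le2\big(1+(\alpha-1)\delta\big),\qquad\bar a\operatorname{Var}\xi(\alpha)\ge2^{-11}\alpha^2\kappa/b_1 .$$

*Proof.* See Appendix F.

**Theorem 3.** *In each case below there is a problem (5) with the following property. For either algorithm, and every choice of $\theta$, $m$, $b$, weights and first steps, there is a starting point in $\{u_1,u_2\}$ from which $\mathcal E_s\le\varepsilon<1$ implies the stated bound.*

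*(i) If $\kappa\ge10$ and $b_1\le n/2$, then*
$$W\ge2^{-17}\,\kappa\min\{n,\Lambda(\tilde\alpha)\}\log(1/\varepsilon).$$

*(ii) Let $b_2<b_1$ and $\tilde\alpha>1$, and take $\pi_0,\kappa_0$ from Lemma 1 with $\alpha=\tilde\alpha$. If $\kappa\ge4\kappa_0$, then*
$$s\ge\Big(4+\frac{32}{(\tilde\alpha-1)\pi_0}\Big)^{-1}\kappa\log(1/\varepsilon).$$

*Proof.* See Appendix G.

The problem is fixed before the parameters are chosen, so tuning to the problem does not avoid these bounds. In case (ii), the best tuning needs as many full gradients as gradient descent, up to a factor independent of $n$ and $\kappa$.

### 5.3 A Matching Upper Bound for MB-SARAH-RHBB

The next lemma shows that the moments in Lemma 3 have the worst possible dependence on $\alpha$. It holds for all problems, quadratic or not.

**Lemma 4.** *If $b_1\le b_2$, then, conditionally on the past and with $a$ the vector of secant curvatures,*
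$$\mathbb E\xi_k\ge1/\bar a,\qquad\mu\,\mathbb E\xi_k^2\le10\Lambda(\hat\alpha)\,\mathbb E\xi_k .$$

*Proof.* See Appendix H.

**Theorem 4.** *Let every $f_i$ be quadratic and $b_1\le b_2$. Choose*
$$\theta=\frac1{40\kappa\Lambda(\hat\alpha)},\qquad\eta_0^s\le\frac1{4L},\qquad m\ge1+100\kappa\Lambda(\hat\alpha).$$
*Then MB-SARAH-RHBB satisfies $\mathcal E_s\le2^{-s}$ for every $b$. With the smallest such $m$, accuracy $\varepsilon\le1/2$ costs*
$$O\big((n+(b+b_2)\kappa\Lambda(\hat\alpha))\log(1/\varepsilon)\big).$$

*Proof.* See Appendix I.

Fix a constant weight $\alpha$ and the sizes $b_1,b_2$. Let $W_*$ be the least work, over all tunings, with which MB-SARAH-RHBB guarantees $\mathcal E_s\le1/2$ on all quadratic sums with parameters $n,\mu,L$.

**Corollary 1.** *Let $\kappa\ge10$ and $b_1\le n/2$. Then*
$$W_*=\begin{cases}\Theta\big(n+\kappa\min\{n,\alpha\}\big),&b_1<b_2,\\ \Theta\big(n+\kappa\min\{n,\alpha^2\}\big),&b_1=b_2,\\ \Theta(n\kappa),&b_1>b_2,\ \alpha>1,\ \kappa\ge4\kappa_0.\end{cases}$$
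*The constants depend only on $b_1,b_2$, and in the last line also on $\alpha$.*

*Proof.* The lower bounds follow from Theorem 3 and $W\ge n$. For the upper bounds, use either Theorem 4 with $b=1$, or gradient descent, which is the tuning $m=1$, $\eta_0^s=1/L$. ∎

Optimizing the batch sizes as well, subject to $b_1\le n/2$, gives the first line with absolute constants. It is attained at $(b_1,b_2)=(1,2)$. The unhedged rule $\alpha=1$ costs $\Theta(n+\kappa)$, so no weight improves the worst-case order.

## 6 Examples

**Two components.** Let $n=b_1=2$ and $b_2=1$. Then $K=(\kappa+1)^2/(4\kappa)$ and $\kappa_*=(\sqrt\alpha+1)/(\sqrt\alpha-1)$. For $\alpha=4$ the threshold is $\kappa_*=3$.

**A setting tested in [1].** The batch-size study of [1] includes $(\alpha,b_1,b_2)=(3,40,20)$. Here $\pi_0=1/6$, so $\kappa_*\le720$ for every $n\ge40$. For $\kappa\ge2880$, every tuning needs at least $\kappa\log(1/\varepsilon)/100$ epochs in the worst case. Exchanging the two batch sizes removes the threshold altogether.

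**The theorems of [1].** Keep this setting, with $\kappa=720$ and $b=n\ge400$. Take $2.9$ and $3.1$ as the strict bounds on the weight required in [1]. The quantity $\kappa_r$ of that paper is then below $2231$.

- The hypothesis of its Theorem 2 reduces to $\theta\kappa_r\le1$.
- The hypothesis of its Theorem 3, with $\gamma_2=1$, holds for all large $m$, because $40b>6\kappa_r$.

Both theorems assert convergence for all large $m$, whereas Theorem 2(ii) above gives divergence. The proofs in [1] substitute an upper bound on $\eta_k$ into the descent term, where a lower bound is needed.

## 7 Conclusion

The worst-case behavior of RHBB depends on the order of its two batch sizes. In the regime of Corollary 1, the weight $\alpha$ costs a factor $\alpha$ when the subtracted batch is larger and $\alpha^2$ when the sizes are equal. When the subtracted batch is smaller, there is an exact threshold beyond which no damping makes long epochs converge on all problems. These are worst-case statements, and they do not exclude gains on particular data sets.

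Theorem 2 and the lower bounds apply to both algorithms on the full class of Assumption 1. Matching upper bounds for non-quadratic sums, for mS2GD-RHBB, and for growing batch sizes remain open.

## Appendix

### A. Proof of Theorem 1

The function $F=U_{b_2}-KU_{b_1}$ has maximum $0$ on $[\mu,L]^n$. We show that in each coordinate it is maximized at an endpoint. The tool is the classical variation-diminishing property of the Laplace transform [17].

Fix $a_1,\dots,a_{n-1}$ and write $x=a_n$. Let $M_j$ be the $j$-th elementary symmetric polynomial in $z_i=e^{-a_it}$, $i<n$. Since $1/y=\int_0^\infty e^{-yt}dt$, the part of $U_j$ that depends on $x$ is a positive multiple of $\int_0^\infty e^{-xt}M_{j-1}\,dt$. Hence, for some $c_1,c_2>0$,
$$\partial_xF=\int_0^\infty te^{-xt}g(t)\,dt,\qquad g=c_1M_{b_1-1}-c_2M_{b_2-1}.$$

Let primes denote omission of $z_i$. For $1\le j\le n-1$,
$$\frac{M_j}{M_{j-1}}=\frac{M_j'+z_iM_{j-1}'}{M_{j-1}'+z_iM_{j-2}'}.$$
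This is nondecreasing in $z_i$, by Newton's inequality $(M'_{j-1})^2\ge M'_jM'_{j-2}$. Every $z_i$ decreases in $t$, so $M_{b_1-1}/M_{b_2-1}$ is nonincreasing in $t$. Thus there is $t_0\in[0,\infty]$ with $g\ge0$ before $t_0$ and $g\le0$ after it.

If $t_0=\infty$, then $F$ is monotone in $x$. Otherwise
$$\partial_x\big(e^{xt_0}\partial_xF\big)=\int_0^\infty t(t_0-t)e^{-x(t-t_0)}g(t)\,dt\ge0,$$
so $\partial_xF$ can change sign only from negative to positive. In both cases $F$ is maximized at $x=\mu$ or $x=L$.

Moving the coordinates of a maximizer one at a time gives a maximizer in $\{\mu,L\}^n$. If it has $r$ entries equal to $L$, then $\mu U_j=G_j(r)$. The values $r=0$ and $r=n$ give ratio $1$, so by (1) they may be discarded. ∎

### B. Proof of Lemma 1

Let $a$ have $\ell$ entries $\mu$ and $n-\ell$ entries $\kappa'\mu$. A $j$-subset contains only small entries with probability $\pi_j(\ell)=\binom\ell j/\binom nj$.

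Choose the largest $\ell\le n$ with $2R\,\pi_{b_1}(\ell)\le\pi_{b_2}(\ell)$. Then $b_1-1\le\ell\le n-1$. The factors in
$$\pi_j(\ell+1)=\prod_{i=0}^{j-1}\frac{\ell+1-i}{n-i}$$
are nonincreasing in $i$. Together with the maximality of $\ell$, this gives
$$\pi_{b_2}(\ell+1)<2R\,\pi_{b_1}(\ell+1)\le2R\,\pi_{b_2}(\ell+1)^{b_1/b_2}.$$
So $\pi_{b_2}(\ell+1)>(2R)^{-b_2/(b_1-b_2)}$, and
$$\pi_{b_2}(\ell)=\Big(1-\frac{b_2}{\ell+1}\Big)\pi_{b_2}(\ell+1)\ge\pi_0 .$$

Now $\mu U_{b_2}\ge\pi_{b_2}(\ell)$ and $\mu U_{b_1}\le\pi_{b_1}(\ell)+b_1/\kappa'$. Therefore
$$\mu(U_{b_2}-RU_{b_1})\ge\frac{\pi_0}2-\frac{Rb_1}{\kappa'},$$
which is the first claim. Taking $\kappa'=\kappa_0$ gives $\kappa_*\le\kappa_0$.

Finally, (1) and Kantorovich's inequality give $K\le(\kappa+1)^2/(4\kappa)$. This is less than $R$ when $\kappa<(\sqrt\alpha+1)/(\sqrt\alpha-1)$. ∎

### C. Proof of Lemma 2

The iterates stay on the starting axis, so we treat them as scalars. From $u_1$, both estimators equal $\mu w_k$, and $\xi_k=1/\mu$. This gives $\rho_1$.

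From $u_2$, we have $\xi_k^s=\alpha_k^s/a_{S_1}-(\alpha_k^s-1)/a_{S_2}$, whatever the iterates are. These variables are independent of one another and of the gradient batches. Let $\mathbb E'$ denote expectation conditional on all of them.

For mS2GD and MB-SARAH respectively,
$$v_k-\bar aw_k=(a_S-\bar a)(w_k-w_0),\qquad v_k-\bar aw_k=v_{k-1}-\bar aw_{k-1}+(a_S-\bar a)(w_k-w_{k-1}).$$
In both cases $\mathbb E'v_k=\bar a\,\mathbb E'w_k$. Hence
$$\mathbb E'\widetilde w_s=\widetilde w_0\prod_{j=1}^s\Big[(1-\eta_0^j\bar a)\prod_{k=1}^{m-1}(1-\theta\bar a\xi_k^j)\Big]. \tag{6}$$
Apply $\mathbb E\widetilde w_s^2\ge\mathbb E(\mathbb E'\widetilde w_s)^2$, independence, and $\eta_0^j\le1/L$. ∎

### D. Proof of Theorem 2

**Part (ii).** Take the maximizer $a$ of Theorem 1. It is not constant, so $\bar a<L$. Since also $b_2<n$, we have $\operatorname{Var}(1/a_{S_2})>0$. For every $\alpha\ge\tilde\alpha$,
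$$\mathbb E\xi(\alpha)=U_{b_1}\big(\alpha-(\alpha-1)K\big)\le0 .$$
Therefore
$$\phi\ge1+\theta^2\bar a^2(\tilde\alpha-1)^2\operatorname{Var}(1/a_{S_2})>1,$$
and Lemma 2 applies.

**Part (i).** Condition on the start of an epoch, and put $\tau=\theta\Delta/\kappa\le1/8$. By (1), (4) and the choice of $\theta$, for $k\ge1$ and conditionally on the past,
$$\mathbb E\eta_k\ge\frac{\theta\Delta}L=\frac\tau\mu,\qquad L^2\eta_k^2\le\theta^2\hat\alpha^2\kappa^2\le\frac\tau8. \tag{7}$$
Given the history before iteration $k$, the variables $\eta_k$ and $v_k$ are independent.

*mS2GD-RHBB.* Let $r_k=\mathbb E\|w_k-w_*\|^2$. The estimator is conditionally unbiased, and the usual decomposition around $w_*$ [2] gives $\mathbb E\|v_k\|^2\le2L^2(r_k+r_0)$. Strong convexity and (7) yield
$$r_{k+1}\le(1-2\tau)r_k+\frac\tau4(r_k+r_0),\qquad k\ge1.$$
Also $r_1\le r_0$, because $\eta_0\le1/L$. Thus $r_m\le(e^{-(m-1)\tau}+1/7)r_0\le r_0/2$.

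*MB-SARAH-RHBB.* Define $v_m$ using one extra batch, for the analysis only, and let $e_k=v_k-\nabla P(w_k)$. This is a martingale with $e_0=0$.

By co-coercivity, $\nabla P_S(w+p)-\nabla P_S(w)$ lies within distance $L\|p\|/2$ of $Lp/2$. Hence, given everything up to $w_{k+1}$,
$$\mathbb E\|e_{k+1}-e_k\|^2\le\tfrac14L^2\eta_k^2\|v_k\|^2. \tag{8}$$

Let $P^*$ be the convex conjugate of $P$, and consider the Fenchel–Young gap
$$\Phi_k=P(w_k)+e_k^Tw_k+P^*(-e_k).$$
It is the optimality gap of $w_k$ for the function $P(w)+e_k^Tw$, whose gradient at $w_k$ is $v_k$. So
$$\|v_k\|^2/(2L)\le\Phi_k\le\|v_k\|^2/(2\mu).$$
The gap is $L$-smooth in $w$ and $(1/\mu)$-smooth in $e$. Update $w$ first and $e$ second. For steps of either sign, (8) gives
$$\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k-\mathbb E\Big[\Big(\eta_k-\frac L2\eta_k^2-\frac{L^2}{8\mu}\eta_k^2\Big)\|v_k\|^2\Big].$$

For $k=0$ this gives $\mathbb E\Phi_1\le\|v_0\|^2/\mu$. For $k\ge1$, (7) gives
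$$\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k-\frac\tau{2\mu}\mathbb E\|v_k\|^2\le(1-\tau)\mathbb E\Phi_k .$$
Consequently,
$$\sum_{k=1}^{m-1}\mathbb E\|v_k\|^2\le\frac2\tau\|v_0\|^2,\qquad\mathbb E\|v_m\|^2\le2\kappa e^{-(m-1)\tau}\|v_0\|^2\le\frac{\|v_0\|^2}{50}.$$
Summing (8) gives $\mathbb E\|e_m\|^2\le(\frac14+\frac1{16})\|v_0\|^2$. By Minkowski's inequality,
$$\mathbb E\|\nabla P(w_m)\|^2\le\big(\sqrt{5/16}+\sqrt{1/50}\big)^2\|v_0\|^2<\tfrac12\|v_0\|^2. \qquad∎$$

### E. Proof of Proposition 1

Each epoch multiplies the scalar iterate by an independent copy of $Z$, the value of $w_m$ when $w_0=1$. By (4), $c\le\alpha/\mu$. Hence, surely,
$$L\sum_{k=0}^{m-1}|\eta_k|\le\Gamma:=2\kappa\alpha T\le1/16 .$$
Let $\ell$ be the length of the path $w_0,\dots,w_m$. Both estimators satisfy $|v_k|\le L(1+\ell)$. So $\ell\le\Gamma(1+\ell)$, and $|Z-1|\le2\Gamma$.

Put $y=c\bar aT\le1$. By (6), $\mathbb EZ\ge(1-y/4)(1+y)\ge1+y/2$. Since $\log Z\ge(Z-1)-(Z-1)^2$ for $Z\ge1/2$,
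$$\mathbb E\log Z\ge c\mu T/2-16\kappa^2\alpha^2T^2>0 .$$
The strong law of large numbers completes the proof. ∎

### F. Proof of Lemma 3

Let $B=\min\{b_1,\kappa-1\}$ and $r=\lfloor n/(2B)\rfloor\ge1$. Let $a$ have $r$ entries $\kappa$ and $n-r$ entries $1$. Then
$$\frac1{4B}\le\frac rn\le\frac1{2B}\le\frac12,$$
and in particular $\bar a\le3\kappa/4$.

*The mean.* We have $\mathbb E\xi=U_{b_1}+(\alpha-1)(U_{b_1}-U_{b_2})$, so it suffices to show $U_{b_1}-U_{b_2}\le2\delta$. This follows from (1) if $b_2\le b_1$ or $b_2\ge2b_1$.

In the remaining case, couple the batches so that $S_1\subset S_2$. Let $J$ count the large entries in $S_2\setminus S_1$. Then $a_{S_2}\le a_{S_1}+(\kappa-1)J/b_2$, so
$$\frac1{a_{S_1}}-\frac1{a_{S_2}}\le\min\Big\{1,\frac{(\kappa-1)J}{b_2}\Big\}\le\frac{JB}{b_1}.$$
Since $\mathbb EJ=\delta b_2r/n\le\delta b_1/B$, the claim follows.

*The variance.* By independence, $\operatorname{Var}\xi\ge\alpha^2\operatorname{Var}X$. Write $X=g(N)$, where $N$ counts the large entries in $S_1$, and
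$$g(j)=\frac1{1+xj},\qquad x=\frac{\kappa-1}{b_1}.$$
With $t=\mathbb EN=b_1r/n$,
$$\operatorname{Var}N=t\Big(1-\frac{b_1}n\Big)\frac{n-r}{n-1}\ge\frac t4 .$$

We use a variance bound of Cacoullos type [18]. Remove one large and one small entry, and let $N'$ count the large entries in a uniform $(b_1-1)$-subset of the rest. Then $\mathbb EN'\le t$. Summing over large $i$ and small $j$,
$$N-t=\frac1n\sum_{i,j}\big(\mathbf 1_{i\in S_1}-\mathbf 1_{j\in S_1}\big).$$
Exactly one specified member of such a pair lies in $S_1$ with probability $b_1(n-b_1)/(n(n-1))$. It follows that
$$\operatorname{Cov}(N,g(N))=-\operatorname{Var}(N)\,\mathbb E\psi(N'),\qquad\psi(j)=g(j)-g(j+1)=\frac{x}{(1+xj)(1+x+xj)}.$$
By Cauchy–Schwarz, $\operatorname{Var}X\ge\frac t4(\mathbb E\psi(N'))^2$.

- If $x\ge1$, then $1/4\le t\le1/2$, so $\Pr(N'=0)\ge1/2$. Also $\psi(0)\ge1/2$. Thus $\operatorname{Var}X\ge2^{-8}$, while $\bar a=1+xt\ge x/4$.
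- If $x<1$, then $1/4\le xt\le1/2$. As $\psi$ is convex and decreasing, $\mathbb E\psi(N')\ge\psi(t)\ge x/4$. Thus $\operatorname{Var}X\ge2^{-8}x$, while $\bar a\ge1$.

In both cases $\bar a\operatorname{Var}X\ge2^{-10}x\ge2^{-11}\kappa/b_1$. ∎

### G. Proof of Theorem 3

Rescale so that $\mu=1$, and write $z=\bar a/\kappa$.

**Part (i).** Take $a$ from Lemma 3, so that $z\le3/4$. Put $\Lambda=\Lambda(\tilde\alpha)$ and $\theta_0=2^{14}b_1/(\kappa\Lambda)$.

For $\alpha\ge\tilde\alpha$ let $D=1+(\alpha-1)\delta\ge1$. Since $\alpha^2\ge\Lambda D$, Lemma 3 gives $\mathbb E\xi\le2D$ and $\bar a\operatorname{Var}\xi\ge8D/\theta_0$. Hence
$$\mathbb E(1-\theta\bar a\xi)^2\ge\max\Big\{1+4\theta\bar aD\Big(\frac{2\theta}{\theta_0}-1\Big),\ \frac{8\theta^2}{\theta_0}\Big\}. \tag{9}$$
We claim that
$$\max\{\rho_1,\rho_2\}\ge\exp\big(-24/\kappa-7(m-1)\theta_0\big). \tag{10}$$

If $(m-1)\theta\le5/\kappa$, then either $m=1$ or $\theta\le1/2$, and (2) gives $\rho_1\ge e^{-24/\kappa}$. Otherwise $m\ge2$, and three cases remain.

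- If $\theta\ge\theta_0$, then $\phi\ge1+4\theta\bar a$ by (9). So $\rho_2\ge(1-z)^2(1+20z)\ge1$. The last inequality holds because the product is log-concave and equals $1$ at $z=0$ and at $z=3/4$.
- If $\theta<\theta_0$ and $\theta\le1/2$, then (2) gives $\rho_1\ge\exp(-4/\kappa-4(m-1)\theta_0)$.
- If $1/2<\theta<\theta_0$, then (9) gives $\phi\ge2/\theta_0\ge e^{-\theta_0}$. Also $(1-z)^2\ge1/16\ge e^{-6\theta_0}$. So $\rho_2\ge e^{-7(m-1)\theta_0}$.

This proves (10). Start at the point with the larger $\rho_i$. By Lemma 2, $\mathcal E_s\le\varepsilon$ forces
$$\log\frac1\varepsilon\le s\Big(\frac{24}\kappa+\frac{2^{17}(m-1)b_1}{\kappa\Lambda}\Big)\le\frac{2^{17}W}{\kappa\min\{n,\Lambda\}} .$$

**Part (ii).** Take $a$ from Lemma 1 with $\alpha=\tilde\alpha$ and $\kappa'=\kappa/2\ge2\kappa_0$. Then $z\le1/2$. For every $\alpha\ge\tilde\alpha$,
$$\mathbb E\xi(\alpha)=-(\alpha-1)\Big(U_{b_2}-\frac\alpha{\alpha-1}U_{b_1}\Big)\le-c_0,\qquad c_0=\frac{(\tilde\alpha-1)\pi_0}4 .$$
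So $\phi\ge(1+\theta\bar ac_0)^2$.

If $(m-1)\theta\ge2/(c_0\kappa)$, then $\rho_2\ge[(1-z)(1+2z)]^2\ge1$. In this case accuracy $\varepsilon$ is never reached from $u_2$.

Otherwise $(m-1)\theta<2/(c_0\kappa)\le1/2$, because $c_0\kappa\ge4c_0\kappa_0=2\tilde\alpha b_1\ge4$. Then (2) gives $\rho_1\ge\exp(-(4+8/c_0)/\kappa)$, and Lemma 2 gives the bound from $u_1$. ∎

### H. Proof of Lemma 4

We first record a known correlation bound, the finite-population analogue of the one in [19]. If $T\subset S$ are uniformly random nested subsets of sizes $b_1\le b_2$, then
$$\operatorname{Cov}(f(T),g(S))\le\sqrt{b_1/b_2}\,\sqrt{\operatorname{Var}f\cdot\operatorname{Var}g}. \tag{11}$$
For completeness, here is a proof. Let $A_j$ be the inclusion matrix with rows indexed by $(j+1)$-sets and columns by $j$-sets. Comparing entries gives the standard identity [20]
$$A_j^TA_j=A_{j-1}A_{j-1}^T+(n-2j)I.$$
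Both $A_j$ and $A_j^T$ preserve zero sums. By induction from $j=0$, the squared norm of $A_j$ on zero-sum vectors is at most $j(n-j-1)$. Conditional expectation from $j$-sets to $(j+1)$-sets is $A_j/(j+1)$. It therefore multiplies variances by at most
$$\frac{j(n-j-1)}{(j+1)(n-j)}\le\frac j{j+1}.$$
Composing these maps and applying Cauchy–Schwarz proves (11).

Now rescale so that $\mu=1$. Write $\alpha=\alpha_k$ and $Z=1/a_{S_2}$, so that $0<Y\le Z\le1$ and $0<X\le1$. Put
$$G=\mathbb E(X-Y)=(U_{b_1}-U_{b_2})+\mathbb E(Z-Y)\ge0,\qquad V=\mathbb E(X-Y)^2 .$$
Then $\mathbb E\xi_k=\mathbb EX+(\alpha-1)G\ge\mathbb EX\ge1/\bar a$, which is the first claim. Also $V\le\mathbb EX^2+\mathbb EY^2\le2\mathbb EX$.

Let $T$ be a uniform $b_1$-subset of $S_2$, and put $X'=1/a_T$. We have
$$X'-Z+\frac{a_T-a_{S_2}}{a_{S_2}^2}=a_T(X'-Z)^2\ge(X'-Z)^2 .$$
Since $\mathbb E[a_T\mid S_2]=a_{S_2}$, taking expectations gives $U_{b_1}-U_{b_2}\ge\mathbb E(X'-Z)^2$.

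The variable $X'$ has the law of $X$, and $X$ is independent of $Z$. So (11) gives
$$\mathbb E(X'-Z)^2\ge\big(1-\sqrt{1-\delta}\big)\mathbb E(X-Z)^2\ge\frac\delta2\,\mathbb E(X-Z)^2 .$$
Consequently,
$$\delta V\le2\delta\,\mathbb E(X-Z)^2+2\,\mathbb E(Z-Y)\le4G .$$
Together with $V\le2\mathbb EX$, this yields $\mathbb E\xi_k\ge(1+(\alpha-1)\delta)V/4$. Finally,
$$\mathbb E\xi_k^2\le2\mathbb EX^2+2(\alpha-1)^2V\le(2+8\Lambda(\alpha))\,\mathbb E\xi_k\le10\Lambda(\hat\alpha)\,\mathbb E\xi_k. \qquad∎$$

### I. Proof of Theorem 4

We follow the contraction argument for the SARAH direction in [4, 21], using Lemma 4 in place of positivity of the steps.

Condition on the start of an epoch with $v_0\ne0$, and define $v_m$ and $e_k$ as in Appendix D. Let $H$ and $H_S$ be the Hessians of $P$ and $P_S$, and put $h_k=v_k^THv_k$. Then
$$v_{k+1}=(I-\eta_kH_S)v_k,$$
where $S$ is independent of $(v_k,\eta_k)$. Averaging over $S$ gives $\mathbb E_S\|H_Sv_k\|^2\le Lh_k$. By (4), $L|\eta_k|\le1/4$ for all $k\ge0$, so no $v_k$ vanishes.

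Let $\mathcal F_k$ be the history up to and including $v_k$. By Lemma 4 and the choices of $\theta$ and $\eta_0$,
$$L\,\mathbb E[\eta_k^2\mid\mathcal F_k]\le\tfrac14\mathbb E[\eta_k\mid\mathcal F_k],\qquad k\ge0.$$
With $C_k=\mathbb E[\eta_kh_k]\ge0$, it follows that
$$\mathbb E\|v_{k+1}\|^2\le\mathbb E\|v_k\|^2-\tfrac74C_k,\qquad\mathbb E\|e_{k+1}-e_k\|^2\le\tfrac14C_k. \tag{12}$$
Summing both inequalities gives $\mathbb E\|e_m\|^2\le\|v_0\|^2/7$.

For $k\ge1$, the vector $p_k$ is a nonzero multiple of $v_{k-1}$. The mean secant curvature is therefore $h_{k-1}/\|v_{k-1}\|^2$, and Lemma 4 gives
$$\mathbb E[\eta_k\mid\mathcal F_k]\ge\theta\|v_{k-1}\|^2/h_{k-1}.$$
By Jensen's inequality,
$$\mathbb E[h_k\mid\mathcal F_{k-1},\eta_{k-1}]\ge\big\|H^{1/2}(I-\eta_{k-1}H)v_{k-1}\big\|^2\ge\tfrac9{16}h_{k-1}.$$
Hence
$$C_k\ge\tfrac9{16}\theta\,\mathbb E\|v_{k-1}\|^2\ge\tfrac9{16}\theta\,\mathbb E\|v_k\|^2 .$$
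Since $(m-1)\theta\ge5/2$, (12) now yields
$$\mathbb E\|v_m\|^2\le\exp\big(-\tfrac{63}{64}(m-1)\theta\big)\|v_0\|^2\le0.09\|v_0\|^2 .$$
By Minkowski's inequality,
$$\mathbb E\|\nabla P(w_m)\|^2\le\big(0.3+7^{-1/2}\big)^2\|v_0\|^2<\tfrac12\|v_0\|^2 .$$
Iterating over the epochs proves the theorem. ∎
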